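\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\defin}{\triangleq}
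\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sparse Estimation over the Paths of a Graph:\\ Minimax Rates in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a combination of $k$ unknown paths in a directed
acyclic graph (DAG), a problem that arises in the quantification of RNA
isoforms. It is a sparse regression with one predictor per path. The predictors
are exponentially many and can be nearly collinear, and least squares over $k$ of
them is NP-hard. We show that the statistical problem is nevertheless tractable
on every DAG. We introduce a concave function of flows, the ``capped entropy'',
whose maximum over flows of value $k$ is denoted by $\Phi_k$. Under Gaussian
noise of variance $\sigma^2$, we construct a polynomial-time estimator whose risk
exceeds the best $k$-path approximation error by $O(\sigma^2\Phi_k)$, for all $k$
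at once. On every DAG, this is the minimax rate up to a universal constant for the
least favorable arc lengths, and up to one logarithm for all positive lengths. We
also show that linear penalties on flows can be worse by a polynomial factor, and
we extend our guarantees to random designs and to graphs with cycles.
\end{abstract}

\noindent\textbf{Keywords:} graph sparsity, network flows, minimax estimation, oracle inequalities

\section{Introduction}\label{sec:intro}

Sparse regression is well understood when computation is free. A combination of
$k$ predictors among $M$ can be estimated with prediction error
$O(\sigma^2k\log M)$, however correlated the predictors are
\citep{birge,rigollet}. The estimators that achieve this range over all subsets.
The Lasso has a similar guarantee under a restricted eigenvalue condition
\citep{bickel}. Without such a condition there is evidence of a computational
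barrier \citep{zhang}, and efficient methods with this type of guarantee are known
only for special designs \citep[e.g.,][]{fan,kelner}.

In this paper, the predictors are the paths of a graph. \citet{mairal} showed
that the structured penalties of \citet{jacob} and \citet{huang} can be computed
by network flows when the groups are the paths of a DAG. Their penalties describe
the support of a signal. They closed their paper with the problem in which the
signal is itself a mixture of a few paths. This is the situation in RNA
sequencing: an isoform is a path in a splicing graph, it has one abundance, and
one observes a noisy superposition of the expressed isoforms \citep{bernard}.

Formally, let $G=(V,E)$ be a DAG with $m$ arcs, a source $s$ and a sink $t$, and
let $\G$ be the set of its $M$ paths from $s$ to $t$. Each arc $e$ carries
$\ell_e\ge0$ features. We call $\ell_e$ its length and set $p=\sum_e\ell_e$. The
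vector $\one_g$ in $\{0,1\}^p$ indicates the features lying on a path $g$. We
observe
\begin{equation}\label{eq:model}
\y=\w^\star+\sigma\xib,\qquad \xib\sim\mathcal N(0,I_p),
\end{equation}
where $\sigma$ is known and $\w^\star$ belongs to, or is close to, the set
\[
\MM_k\defin\Big\{\sum_{i=1}^k\theta_i\one_{g_i}:\ g_i\in\G,\ \theta_i\ge0\Big\}.
\]
The number $M$ can be exponential in $m$, two paths can share almost all their
features, and four paths can be linearly dependent.

Existing methods are of two kinds. Those of the first kind look for few paths
explicitly. Deciding whether a flow is a combination of $k$ paths is NP-hard
\citep{vatinlen}, so they rely on heuristics or integer programming; see
\citet{caceres} and \citet{grigorjew} for approximation results. Those of the
second kind solve a convex problem over all flows, possibly with a linear penalty
\citep{bernard,besancon}. They are fast, but we will see that least-squares
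estimators of this kind can have risk of order $\sigma^2\sqrt p$ where
$\sigma^2\log p$ is possible. Even the right benchmark is unclear, since the bound
$k\log M$ ignores the overlaps between paths and can be too large by a factor
$k$. We are led to ask: \emph{how accurately can a combination of $k$ paths be
estimated on a given graph, and can this accuracy be reached in polynomial time?}

We answer both questions on every DAG, using three ideas. First, we measure the
complexity of the problem by the optimal value $\Phi_k$ of a concave network flow
problem. Second, we use a nearly optimal flow to build an orthonormal system in
which every combination of $k$ paths has a sparsity pattern of coding length
$O(\Phi_k)$. This removes the collinearity. Third, we estimate the coefficients by
a convex program in which the penalty of \citet{mairal} acts on shrinkage factors
instead of on the coefficients. For the lower bound, a nearly optimal flow defines
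a random walk, and $k$ independent copies of this walk give a prior that is least
favorable up to a constant.

Several of our tools have a history. Heavy paths are due to \citet{sleator}. Their
two-sided version for DAGs is due to \citet{ganardi}, and was used by
\citet{maiti} for online shortest paths. These decompositions are based on
counting descendants or paths, whereas ours is based on an optimized flow. Haar
systems on irregular partitions are classical \citep{girardi,donoho}, and related
changes of basis were used for graphs by \citet{sharpnack} and for correlated
designs by \citet{kelner}. Enumerating blocks of logarithmic coding length is an
idea of \citet{huang}, and our estimator is a structured form of the garrote of
\citet{breiman}. The closest statistical results concern other models.
\citet{hegde} treat signals with connected supports, and their bounds grow with
the size of the support. \citet{fan} treat piecewise-constant signals on graphs,
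and their bounds grow with the size of the boundary. To our knowledge, neither the
rate $\Phi_k$ nor a polynomial-time estimator with risk $O(\sigma^2k\log M)$ on all
DAGs was known.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the
main theorems and constructs the estimator. Section~\ref{sec:appl} gives
applications, and Section~\ref{sec:ccl} discusses what remains open. The proofs
are in the appendices.

\section{Preliminaries}\label{sec:prelim}

The letters $C$ and $c$ denote positive universal constants, which may change from
line to line. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is
the Euclidean norm.

\subsection{Paths and Flows}

Parallel arcs are allowed. No arc enters $s$ or leaves $t$, and the other vertices
are called internal. Unless we say otherwise, $G$ is acyclic and every vertex and
arc lies on a path of $\G$. A \emph{signed flow} is a vector in $\R^E$ that is
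conserved at the internal vertices, and a \emph{flow} is a nonnegative signed
flow. For a flow $x$, we write $x_v$ for the amount passing through $v$, and we
call $x_s=x_t$ its value. On a DAG, a flow is a nonnegative combination of at most
$k_0\defin m-|V|+2$ paths, where $k_0$ is the dimension of the space of signed
flows \citep{ahuja,vatinlen}.

A signed flow $f$ induces the vector of $\R^p$ equal to $f_e$ on the features of
each arc $e$. For $\JJ\subseteq\G$, let $W(\JJ)$ be the subspace induced by the
signed flows that vanish outside the paths of $\JJ$, and let
\[
\WW_k\defin\bigcup_{|\JJ|\le k}W(\JJ)\ \supseteq\ \MM_k .
\]
Our upper bounds hold for $\WW_k$, which allows coefficients of both signs, and
our lower bounds hold for $\MM_k$. Since lengths may be zero, the upper bounds
also cover features on vertices and paths with free endpoints. It suffices to
split each vertex into an arc of length one, and to join it to $s$ and $t$ by arcs
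of length zero.

\subsection{Coding Penalties}\label{subsec:coding}

Consider a finite list of groups $B$ covering an index set $J$, with weights
$\eta_B\ge|B|$. For $S\subseteq J$ and $z$ in $[0,1]^J$, define
\[
\varphi(S)\defin\min_{\mathcal B}\Big\{\sum_{B\in\mathcal B}\eta_B:\ S\subseteq\bigcup_{B\in\mathcal B}B\Big\},
\qquad
\psi(z)\defin\min_{\alpha\ge0}\Big\{\sum_B\eta_B\alpha_B:\ \sum_{B\ni j}\alpha_B\ge z_j\ \text{ for all } j\Big\}.
\]
The first function is the penalty of \citet{huang}, and the second is its convex
relaxation \citep{jacob,mairal}. If $1_S$ is the indicator vector of $S$, then
$|S|\le\psi(1_S)\le\varphi(S)$. We call $K\defin\sum_B2^{-\eta_B}$ the \emph{Kraft
sum}. We do not require that $K\le1$.

\section{Estimating a Combination of Paths at the Minimax Rate}\label{sec:main}

We first define the rate and state our two theorems. We then construct the
estimator.

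\subsection{The Capped Entropy}

Let $h(u)\defin u-u\log u$ for $0\le u\le1$, and $h(u)\defin1$ for $u\ge1$. This
function is concave and nondecreasing.

\begin{definition}[Capped Entropy]
For a flow $x$ and an integer $k\ge1$, let
\[
\Phi(x)\defin\sum_{e\in E}h(x_e)-\sum_{v\ \mathrm{internal}}h(x_v),
\qquad
\Phi_k\defin\max\{\Phi(x):\ x\text{ is a flow of value }k\}.
\]
\end{definition}

Where the flow is below one, $\Phi$ measures the entropy of the routes taken by
$k$ random paths. Where it is above one, the routes are crowded and $\Phi$ counts
degrees of freedom.

\begin{lemma}[Properties of $\Phi$]\label{lem:phi}
The function $\Phi$ is concave and nonnegative. The sequence $\Phi_k$ is
nondecreasing, and $\Phi_k/k$ is nonincreasing. Moreover, $\Phi_1=1+\log M$ and
\[
\min(k,k_0)\ \le\ \Phi_k\ \le\ \min\big(k(1+\log M),\,k_0\big).
\]
\end{lemma}

For $M\ge k$ parallel arcs, $\Phi_k=k+k\log(M/k)$, which is the classical rate for
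sparse vectors. For $D$ pairs of parallel arcs in series, $\Phi_k\le D+1$ for all
$k$, whereas $k\log M=kD\log2$.

\begin{theorem}[Upper Bound]\label{thm:upper}
There is a randomized estimator $\hw$, computable in time polynomial in $m$ and
$p$, such that for every DAG, all lengths, and every $\w^\star$ in $\R^p$,
\[
\E\|\hw-\w^\star\|^2\le\min_{k\ge1}\Big\{\dist(\w^\star,\WW_k)^2+C\sigma^2\Phi_k\Big\}.
\]
\end{theorem}

To state the converse, let
$R_k(\ell)\defin\inf_{\hw}\sup_{\w^\star\in\MM_k}\E\|\hw-\w^\star\|^2$, where the
infimum is over all estimators, whatever their running time.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every DAG and every $k\ge1$:
\begin{enumerate}
\item[(i)] there are lengths $\ell_e\ge1$, polynomial in $m$, such that
$R_k(\ell)\ge c\,\sigma^2\Phi_k$;
\item[(ii)] for all lengths $\ell_e\ge1$, we have
$R_k(\ell)\ge c\,\sigma^2\Phi_k/\log(2p)$.
\end{enumerate}
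\end{theorem}

Thus $\sup_\ell R_k(\ell)$ is of order $\sigma^2\Phi_k$ on each individual graph,
and a polynomial-time estimator attains it. The proof of
Theorem~\ref{thm:lower} is in Appendix~\ref{app:lower}. The rest of this section
establishes Theorem~\ref{thm:upper} from four propositions, which are proved in
Appendix~\ref{app:upper}.

\subsection{Threads and Links}\label{subsec:threads}

Fix a flow $x$ that is positive on every arc. In this subsection and the next,
$G$ may have cycles (but no loops), provided that $x_e\le1/2$ for all $e$ in that
case. Paths are always simple. Set $a_e\defin\min(x_e,1)$ for arcs,
$a_v\defin\min(x_v,1)$ for internal vertices, and $a_s=a_t\defin1$. The
\emph{coding length} of a path $g$ is
\begin{equation}\label{eq:cl}
\cl_x(g)\defin\sum_{e=(u,v)\in g}\log\frac{a_u}{a_e}=\sum_{e=(u,v)\in g}\log\frac{a_v}{a_e}.
\end{equation}
The two sums agree because $a_s=a_t$, and all their terms are nonnegative.

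An arc $e=(u,v)$ is \emph{heavy} if $u$ and $v$ are internal and
$x_e>\max(x_u,x_v)/2$. It is \emph{light} otherwise. A vertex has at most one
heavy arc in each direction, so the heavy arcs partition the internal vertices
into directed chains and cycles, where a chain may be a single vertex. We open
each cycle into a chain by declaring one of its arcs \emph{cut}. We then divide
the chains into pieces that exchange little flow with the rest of the graph. For
an internal vertex $v$ and a set $U$ of such vertices, let
\[
\delta_v\defin\frac1{a_v}\sum_{e\text{ light, incident to }v}a_e,
\qquad \delta(U)\defin\sum_{v\in U}\delta_v .
\]
Scan each chain in order, starting with the piece formed by its first vertex. If
$T$ is the current piece and $v$ is the next vertex, append $v$ to $T$ when
$\delta(T\cup\{v\})\le1/4$. Otherwise, declare the heavy arc entering $v$ cut, and
start a new piece at $v$.

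The resulting pieces are called \emph{threads}. The arcs that are light or cut are
called \emph{links}. Every other arc joins two consecutive vertices of a thread.
For an internal vertex $v$ and a thread $T$, define
\[
\omega_v\defin\sum_{e\text{ link, incident to }v}a_e,\qquad
\omega(T)\defin\sum_{v\in T}\omega_v,\qquad a_T\defin\min(\omega(T),1).
\]
A thread is \emph{busy} if $\omega(T)>1$. By convention, $\{s\}$ and $\{t\}$ are
busy threads with $a_T=1$. Finally, for a link $e$ with tail in $T$ and head in
$T'$, let
\[
d_e\defin3+\Big\lceil\log_2\frac{a_T}{a_e}\Big\rceil+\Big\lceil\log_2\frac{a_{T'}}{a_e}\Big\rceil,
\qquad\text{and let}\qquad Z\defin\sum_{e\text{ link}}a_e .
\]
Both logarithms are nonnegative. A link is \emph{rare} if $a_e<1/8$, and
\emph{common} otherwise.

\begin{proposition}[Cost of the Links]\label{prop:links}
For every $g$ in $\G$, the sum of $d_e$ over the rare links of $g$ is at most
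$C\cl_x(g)$. If $G$ is acyclic, then $Z\le C\Phi(x)$.
\end{proposition}

\subsection{An Orthonormal System Adapted to the Paths}

Along a thread, a signed flow changes value only where it uses a link. We place a
Haar system on each thread, with a resolution at $v$ that depends on $\omega_v$.
A link $e$ then activates at most $d_e$ coefficients, whatever the lengths of the
arcs. The groups correspond to short sequences of links.

\begin{proposition}[Sparse Representation]\label{prop:basis}
One can compute in polynomial time an orthonormal family $(\q_j)_{j\in J}$ in
$\R^p$, and $O(m^3)$ groups covering $J$ with weights $\eta_B\ge|B|$ and Kraft sum
$K\le3Z+1$, with the following property. For every $\JJ\subseteq\G$, there is
$S\subseteq J$ such that
\[
W(\JJ)\subseteq\operatorname{span}\{\q_j:j\in S\}
\qquad\text{and}\qquad
\varphi(S)\le C\Big(Z+\sum_{g\in\JJ}\cl_x(g)\Big).
\]
\end{proposition}

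\subsection{A Structured Garrote}

These groups overlap, and they need not be the paths of a DAG. We therefore have
no algorithm for minimizing a criterion penalized by $\varphi$, and we use $\psi$
instead. With $\tilde y_j\defin\q_j^\top\y$, define
\begin{equation}\label{eq:garrote}
\hat z\in\argmin_{z\in[0,1]^J}\Big[\sum_{j\in J}(1-z_j)^2\tilde y_j^2+16\sigma^2\psi(z)\Big],
\qquad \hw_x\defin\sum_{j\in J}\hat z_j\tilde y_j\q_j .
\end{equation}
This is a convex quadratic program in $(z,\alpha)$ of polynomial size. Its
solution may be fractional, but it does not need to be rounded.

\begin{proposition}[Oracle Inequality]\label{prop:garrote}
Let $P_S$ be the orthogonal projection onto the span of $\{\q_j:j\in S\}$. For
every $\w^\star$ in $\R^p$ and every $S\subseteq J$,
\[
\E\|\hw_x-\w^\star\|^2\le\|\w^\star-P_S\w^\star\|^2+15\sigma^2\varphi(S)+3\sigma^2K .
\]
\end{proposition}

Together with Proposition~\ref{prop:basis}, this gives, for every
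$\JJ\subseteq\G$,
\begin{equation}\label{eq:general}
\E\|\hw_x-\w^\star\|^2\le\dist\big(\w^\star,W(\JJ)\big)^2+C\sigma^2\Big(1+Z+\sum_{g\in\JJ}\cl_x(g)\Big).
\end{equation}

\subsection{Choosing the Flow}

In \eqref{eq:general}, the term $Z$ is paid once and the coding lengths are paid
for each path. The derivative of $\Phi$ in the direction of a path $g$ is exactly
$\cl_x(g)$. The optimality conditions for maximizing $\Phi$ therefore balance
these two costs.

\begin{proposition}[Computing a Good Flow]\label{prop:flow}
For $k\le k_0$, one can compute in polynomial time a positive flow $x^k$ such that
$\Phi(x^k)\le2\Phi_k$ and $\cl_{x^k}(g)\le3\Phi_k/k$ for all $g$ in $\G$.
\end{proposition}

By Propositions~\ref{prop:links} and~\ref{prop:flow}, inequality
\eqref{eq:general} yields
\begin{equation}\label{eq:fixedk}
\E\|\hw_{x^k}-\w^\star\|^2\le\dist(\w^\star,\WW_k)^2+C\sigma^2\Phi_k .
\end{equation}
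It remains to adapt to $k$, which is standard. Since $k_0$ paths cover all the
arcs, $\WW_k=\WW_{k_0}$ for $k\ge k_0$, and only $k\le k_0$ matters. Draw an
independent standard Gaussian vector $\xib'$. The vectors
$\y^\pm=\y\pm\sigma\xib'$ are independent observations of $\w^\star$ with noise
variance $2\sigma^2$. Compute $\hw_k=\hw_{x^k}$ from $\y^+$, using this variance,
and let $\hw$ be the average of the $\hw_k$ with weights proportional to
$k^{-2}\exp(-\|\y^--\hw_k\|^2/(8\sigma^2))$.

\citet{dalalyan} showed that, for fixed vectors $\hw_k$, a prior $\pi$ and
Gaussian noise, exponential weighting at a temperature $\beta$ equal to four times
the noise variance has risk at most
$\min_k\{\|\hw_k-\w^\star\|^2+\beta\log(1/\pi_k)\}$. We apply this conditionally
on $\y^+$. Here $\log(1/\pi_k)\le\log(2k^2)\le2k\le2\Phi_k$ by
Lemma~\ref{lem:phi}. With \eqref{eq:fixedk}, this proves
Theorem~\ref{thm:upper}.

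\section{Applications}\label{sec:appl}

We now compare our estimator with convex flow methods and consider three related
problems. The proofs are in Appendix~\ref{app:appl}.

\subsection{Linear Penalties on Flows}

Suppose that all lengths are one. The nonnegative Lasso over paths, with path
weights that are sums of arc costs as in \citet{mairal}, is
\begin{equation}\label{eq:lasso}
\hw_\cc\defin\argmin_{\w\text{ flow}}\Big[\tfrac12\|\y-\w\|^2+\cc^\top\w\Big].
\end{equation}
The case $\cc=0$ is least squares over all flows. \citet{fan} showed that total
variation relaxations are suboptimal on a chain. The next result shows a similar
failure for a single path, which no choice of the costs can repair.

\begin{proposition}[Suboptimality of Linear Penalties]\label{prop:lasso}
There are DAGs with unit lengths, $p$ arbitrarily large and $\Phi_1\le C\log p$,
such that for every deterministic $\cc$ giving all paths a nonnegative cost,
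\[
\sup_{\w^\star\in\MM_1}\E\|\hw_\cc-\w^\star\|^2\ge c\,\sigma^2\sqrt p .
\]
\end{proposition}

\subsection{Regression with a Random Design}

Suppose that we observe $\y=\X\w^\star+\sigma\xib$, where $\X$ in $\R^{n\times p}$
and $\xib$ in $\R^n$ have independent standard Gaussian entries. We use projected
gradient iterations in the style of model-based compressive sensing
\citep{baraniuk}, with a linear program in place of the projection.

\begin{theorem}[Random Design]\label{thm:design}
Given $G$, $\ell$, $k$, $\X$ and $\y$, one can compute iterates $\w^i$, in
polynomial time per iteration, with the following property. If
$\w^\star\in\WW_k$, $\tau\ge1$ and $n\ge C(\Phi_k+\tau)$, then with probability at
least $1-3\exp(-\tau)$,
\[
\|\w^i-\w^\star\|\le2^{-i}\|\w^\star\|+C\sigma\sqrt{(\Phi_k+\tau)/n}\qquad\text{for all }i\ge0 .
\]
For the lengths of Theorem~\ref{thm:lower}(i), every estimator has expected
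squared error at least $c\,\sigma^2\Phi_k/n$ for some $\w^\star$ in $\MM_k$.
\end{theorem}

\subsection{The Path Coding Model}

The penalties of \citet{mairal} target vectors with arbitrary entries whose
support is covered by a few paths. With one feature per arc, we obtain the minimax
risk of this model with no logarithmic gap.

\begin{corollary}[Supports Covered by Paths]\label{cor:support}
Let all lengths be one, and let $D_k$ be the largest number of arcs covered by $k$
paths. In model \eqref{eq:model}, the minimax risk over the vectors whose support
is covered by $k$ paths lies between $c\,\sigma^2(\Phi_k+D_k)$ and
$C\sigma^2(\Phi_k+D_k)$. The upper bound is attained in polynomial time.
\end{corollary}

\subsection{Graphs with Cycles}

\citet{mairal} proposed to derive coding lengths from random walks, and asked how
cycles should be handled. For combinations of paths, inequality
\eqref{eq:general} applies to every such code. Consider any directed graph without
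loops in which every vertex is reachable from $s$. Let $\pi_e>0$ be transition
probabilities on the arcs leaving each vertex other than $t$, and set
$\cl_\pi(g)\defin\sum_{e\in g}\log(1/\pi_e)$.

\begin{corollary}[Arbitrary Directed Graphs]\label{cor:cycles}
There is a polynomial-time estimator such that, for every $\w^\star$ and every set
$\JJ$ of simple paths from $s$ to $t$,
\[
\E\|\hw-\w^\star\|^2\le\dist\big(\w^\star,W(\JJ)\big)^2+C\sigma^2\Big(1+\sum_{g\in\JJ}\big(\cl_\pi(g)+\log(2m)\big)\Big).
\]
\end{corollary}

\section{Conclusion}\label{sec:ccl}

On every DAG, the best risk bound for combinations of $k$ paths that holds for all
arc lengths is given, up to a constant, by a concave flow problem, and it is
attained in polynomial time. This is compatible with the hardness of flow
decomposition because we estimate the signal without returning $k$ paths. When
$\w^\star$ is in $\MM_k$, the estimate can be projected onto the cone induced by
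the flows without increasing its error, but the result may use more than $k$
paths.

Three questions remain. For a fixed choice of positive lengths, our bounds differ
by a logarithm, and we do not know whether a polynomial-time estimator can always
be within a constant of the minimax risk. Sequencing data are counts, and we have
not determined the rate under Poisson noise. Finally, the program
\eqref{eq:garrote} can have $O(m^3)$ variables, and we have not studied its
practical performance.

\appendix

\section{Proofs for the Upper Bound}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:phi}}

Grouping the arcs by their tails, we write
\begin{equation}\label{eq:forward}
\Phi(x)=\sum_{e\text{ leaving }s}h(x_e)+\sum_{v\text{ internal}}\Big[\sum_{e\text{ leaving }v}h(x_e)-h(x_v)\Big],
\end{equation}
where $x_v$ is regarded as the sum of the $x_e$ leaving $v$. Each bracket is
nonnegative because $h$ is subadditive. On the positive orthant, a bracket is
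continuously differentiable, and along a line of direction $b$ it is piecewise
smooth with second derivative
\[
-\sum_{e:\,x_e<1}\frac{b_e^2}{x_e}+1_{\{x_v<1\}}\frac{(\sum_eb_e)^2}{x_v}\le0 .
\]
The inequality is Cauchy--Schwarz, since $x_v<1$ implies that all these $x_e$ are
below one. Hence $\Phi$ is concave, and this extends to the boundary by
continuity. For $e=(u,v)$,
\begin{equation}\label{eq:gradient}
\partial\Phi/\partial x_e=\log(a_u/a_e)\ge0 .
\end{equation}
So $\Phi_k$ is nondecreasing. Concavity and $\Phi(0)=0$ show that $\Phi_k/k$ is
nonincreasing.

If $x$ has value one, all its entries are at most one, and
$\Phi(x)=1+\sum_{e=(u,v)}x_e\log(x_u/x_e)$. The sum is the entropy of the random
walk with transition probabilities $x_e/x_u$. The uniform law on $\G$ is such a
walk, so $\Phi_1=1+\log M$.

Each bracket in \eqref{eq:forward} is at most the out-degree of $v$ minus one, so
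$\Phi\le k_0$. The sum of $k_0$ paths covering all the arcs attains this bound.
Thus $\Phi_{k_0}=k_0$, and the remaining inequalities follow from the two
monotonicity properties. \qed

\subsection{Proof of Proposition~\ref{prop:links}}

\textbf{The flow is nearly constant on a thread.}
We claim that for all $u,v$ in a thread $T$,
\begin{equation}\label{eq:flat}
a_u\ge\tfrac34a_v\qquad\text{and}\qquad a_T\le3a_v .
\end{equation}
This is clear for $\{s\}$ and $\{t\}$, and for other singletons because
$\omega_v\le2x_v$. Otherwise $\delta(T)\le1/4$. Let $A=\max_{v\in T}a_v$, so that
$\sum_{v\in T}a_v\delta_v\le A/4$. By conservation along $T$, the quantity $x_v$
is at most $x_u$ plus the total flow on the light arcs incident to $T$. Since
$\min(\cdot,1)$ is subadditive, $a_v\le a_u+A/4$, and hence $a_u\ge3A/4$. Cut arcs
meet $T$ only at its two ends, so $\omega(T)\le A/4+2A\le3a_v$.

For an arc $e$ cut during the scan, let $U_e=T\cup\{v\}$ be the set that caused
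the cut. By \eqref{eq:flat},
\begin{equation}\label{eq:Ue}
\delta(U_e)>1/4,\qquad a_e\le\tfrac43a_u\quad\text{for all }u\in U_e .
\end{equation}
Each vertex belongs to at most two of the sets $U_e$.

\medskip\noindent\textbf{Rare links of a path.}
For $e=(u,v)$, let $\kappa_e=\log(a_u/a_e)+\log(a_v/a_e)$. By \eqref{eq:cl},
$\sum_{e\in g}\kappa_e=2\cl_x(g)$. By \eqref{eq:flat},
$d_e\le9+\kappa_e/\log2$. It therefore suffices to show that $g$ has at most
$C\cl_x(g)$ rare links.

Call a light arc \emph{small} if $x_e\le1/2$. Such an arc has an endpoint $u$ with
$a_u\ge2a_e$, so $\kappa_e\ge\log2$. Hence $g$ has at most $C\cl_x(g)$ small arcs,
and these include its rare light arcs.

If $g$ uses the arc that was cut to open a heavy cycle, we charge this arc to the
light arc through which $g$ first enters that cycle. The latter is small, because
$x\le1/2$ when there are cycles, and it receives at most one such charge.

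Now let $e$ be a rare arc of $g$ that was cut during the scan. It is heavy, so the
flow through each of its endpoints is below $1/4$. By \eqref{eq:flat},
$x_u=a_u\le1/3$ for all $u$ in $U_e$. If $g$ has a light arc incident to $U_e$,
that arc is small and we charge $e$ to it. A small arc receives at most four such
charges. Otherwise, following $g$ backwards from $e$ shows that $g$ visits every
$u$ in $U_e$, entering and leaving by heavy arcs $e'$ and $e''$. All other arcs at
$u$ are light, so
\[
\log\frac{a_u}{a_{e'}}+\log\frac{a_u}{a_{e''}}\ge\Big(1-\frac{x_{e'}}{x_u}\Big)+\Big(1-\frac{x_{e''}}{x_u}\Big)=\delta_u .
\]
Over $U_e$, the left-hand sides add up to more than $1/4$. Over all internal
vertices of $g$, they add up to at most $2\cl_x(g)$. So this last case occurs at
most $16\cl_x(g)$ times.

\medskip\noindent\textbf{The bound on $Z$.}
Let $G$ be acyclic. The bracket of $v$ in \eqref{eq:forward} equals
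$\sum_e[h(x_e)-x_eh(x_v)/x_v]$. Since $h(u)/u$ is decreasing, every term is
nonnegative, and a term with $x_e\le x_v/2$ is at least
\[
h(x_e)-h(2x_e)/2\ \ge\ a_e/2 .
\]
Indeed, the left-hand side equals $x_e\log2$ for $x_e\le1/2$, is concave on
$[1/2,1]$, and equals $1/2$ for $x_e\ge1$. Also $h(x_e)\ge a_e$ for the arcs
leaving $s$. The same argument applies with the arcs grouped by their heads.
Hence $\sum_{e\text{ light}}a_e\le4\Phi(x)$.

For a cut arc, \eqref{eq:Ue} gives
$a_e\le4\delta(U_e)a_e\le\frac{16}3\sum_{u\in U_e}a_u\delta_u$. Since
$\sum_ua_u\delta_u\le2\sum_{e\text{ light}}a_e$, the cut arcs contribute at most
$\frac{64}3\sum_{e\text{ light}}a_e$ to $Z$. Thus $Z\le90\Phi(x)$. \qed

\subsection{Proof of Proposition~\ref{prop:basis}}

\textbf{The orthonormal family.}
For each link that carries features, take the normalized indicator of these
features. Next, let $T$ be a thread of internal vertices. For $v$ in $T$, let
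$\rho_v$ be the sum of $\omega_u$ over the vertices $u$ of $T$ up to and including
$v$. Place the features of the arc of $T$ leaving $v$ at position $\rho_v$. A link
leaves the last vertex of $T$, so all features have positions in $[0,\omega(T))$.

Cover this interval by the \emph{top cells} $[ia_T,(i+1)a_T)$, for
$0\le i<\lceil\omega(T)/a_T\rceil$, and bisect the cells recursively. For each top
cell that contains features, take their normalized indicator. For each cell both
of whose halves contain features, take its Haar vector: the unit vector that is
supported on the cell, constant on each half, and of sum zero. All the vectors
chosen so far are orthonormal.

A thread that is not busy has one top cell, and a busy thread has at most
$2\omega(T)$. Let $J_0$ index the vectors of the top cells of busy threads. Since
$\sum_T\omega(T)\le2Z$, we have $|J_0|\le4Z$.

For $v$ in $T$, let $\chi_v$ indicate the features on the arcs of $T$ that come
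after $v$. These features have positions at least $\rho_v$, and the other features
of $T$ have positions at most $\rho_v-\omega_v$. Let $e$ be a link incident to
$v$, and let $D=\lceil\log_2(a_T/a_e)\rceil$. As $a_T2^{-D}\le a_e\le\omega_v$,
the interval $(\rho_v-\omega_v,\rho_v]$ contains a multiple $\rho$ of $a_T2^{-D}$,
and $\chi_v$ indicates the positions that are at least $\rho$. At most $D$ cells
contain $\rho$ in their interior, and $\chi_v$ is constant on every other cell. So
$\chi_v$ is spanned by the vectors of the top cells of $T$ and by at most $D$ Haar
vectors.

For a link $e$, let $J_e$ index the following vectors: the vector of $e$ itself
and, for each internal endpoint of $e$, these Haar vectors and the vector of the
top cell if the thread is not busy. Then $|J_e|\le d_e$. Set
$J=J_0\cup\bigcup_eJ_e$.

By conservation, the restriction of a signed flow $f$ to a thread is
$\sum_v\lambda_v\chi_v$, where $\lambda_v$ is the net inflow of $f$ at $v$ through
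links. Therefore $W(\JJ)$ lies in the span of the vectors indexed by
\[
S\defin J_0\cup\bigcup\{J_e:\ e\text{ is a link on a path of }\JJ\}.
\]

\medskip\noindent\textbf{The groups.}
An \emph{itinerary} is a sequence of links $(e_1,\ldots,e_r)$, $r\ge1$, such that
for each $i<r$ the head of $e_i$ and the tail of $e_{i+1}$ lie in the same thread,
and this thread is not busy. Let $L=\lceil\log_2(2m)\rceil$. An itinerary is
\emph{short} if $\sum_{i<r}d_{e_i}<L$. Each short itinerary gives a group
\[
B=\bigcup_{i\le r}J_{e_i},\qquad
\eta_B=\min\Big\{L,\Big\lceil\log_2\frac1{a_{e_1}}\Big\rceil\Big\}+\sum_{i\le r}d_{e_i}\ \ge|B| .
\]
We call the first term of $\eta_B$ the starting cost. We also include the
singletons of $J_0$, with weight one.

If $T$ is not busy, the sum of $2^{-d_e}$ over the links with tail in $T$ is at
most $\frac18\sum_ea_e/\omega(T)\le\frac18$. Hence the sum of
$2^{-\sum_id_{e_i}}$ over all itineraries with a given first link is at most
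$\sum_{r\ge1}8^{-r}<1$. This has two consequences. First,
\[
K\le|J_0|/2+\sum_{e\text{ link}}(a_e+2^{-L})\le3Z+1 .
\]
Second, at most $2^L\le4m$ itineraries with a given first link satisfy
$\sum_{i}d_{e_i}<L$. A short itinerary is a single link or extends one of these by
a link. So there are at most $m+4m^3$ short itineraries, and depth-first search
lists them.

\medskip\noindent\textbf{Covering $S$.}
The singletons of $J_0$ cost at most $4Z$. There are at most $8Z$ common links,
and each of them is a short itinerary of weight at most $12$.

Now take $g$ in $\JJ$ and list its links in order. Between two consecutive links,
$g$ stays in one thread. Delete the common links, and break the list at each
deletion and at each busy thread. This partitions the rare links of $g$ into
itineraries. The first link $e$ of such an itinerary has its tail in a thread $T$
that is busy or contains the head of a common link. Thus $a_T\ge1/8$, and
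$\lceil\log_2(1/a_e)\rceil\le d_e$.

Split each itinerary by repeatedly removing its longest short prefix. We have just
bounded the starting cost of the first piece. Every piece except the last has
$\sum_id_{e_i}\ge L$, which bounds the starting cost of the next piece. The total
weight for $g$ is therefore at most three times the sum of $d_e$ over its rare
links. By Proposition~\ref{prop:links},
$\varphi(S)\le100Z+C\sum_{g\in\JJ}\cl_x(g)$. \qed

\subsection{Proof of Proposition~\ref{prop:garrote}}

\textbf{The noise.}
The variables $\zeta_j=\q_j^\top\xib$ are independent standard Gaussians. Let
$\Delta=\sum_B(\|\zeta_B\|^2-6\eta_B)_+$. For $z$ in $[0,1]^J$, an optimal
$\alpha$ in the definition of $\psi(z)$ can be taken with entries at most one.
Hence
\begin{equation}\label{eq:noise}
\sum_jz_j\zeta_j^2\le\sum_B\alpha_B\|\zeta_B\|^2\le6\psi(z)+\Delta
\qquad\text{for all }z\in[0,1]^J .
\end{equation}
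We have $u_+\le4\exp(u/4-1)$ and
$\E\exp(\|\zeta_B\|^2/4)=2^{|B|/2}\le2^{\eta_B/2}$. Since
$\sqrt2\exp(-3/2)\le1/2$, it follows that $\E\Delta\le\frac32K$.

\medskip\noindent\textbf{The loss.}
Write $z=\hat z$, $\tilde w_j=\q_j^\top\w^\star$ and
$\varepsilon_j=\sigma\zeta_j$. The objective in \eqref{eq:garrote} is the sum of a
convex function and a quadratic. Its value at $1_S$ therefore exceeds its minimum
by at least $\sum_j\tilde y_j^2(z_j-1_{\{j\in S\}})^2$. Rearranging,
\begin{equation}\label{eq:opt}
0\le16\sigma^2\big(\psi(1_S)-\psi(z)\big)-2\sum_{j\in S}(1-z_j)^2\tilde y_j^2+2\sum_{j\notin S}z_j(1-z_j)\tilde y_j^2 .
\end{equation}
On the other hand,
\[
\|\hw_x-\w^\star\|^2-\|\w^\star-P_S\w^\star\|^2
=\sum_{j\in S}(z_j\tilde y_j-\tilde w_j)^2+\sum_{j\notin S}\big[(z_j\tilde y_j-\tilde w_j)^2-\tilde w_j^2\big].
\]
Add $3/4$ times the right-hand side of \eqref{eq:opt} to this expression. For $j$
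in $S$, the resulting term is, with $b=(1-z_j)\tilde y_j$,
\[
(\varepsilon_j-b)^2-\tfrac32b^2\le3\varepsilon_j^2 .
\]
For $j$ not in $S$, it is
\[
-\tfrac12z_j(1+z_j)\tilde y_j^2+2z_j\tilde y_j\varepsilon_j\le2z_j\varepsilon_j^2 .
\]
By \eqref{eq:noise}, the expression is thus at most
\[
3\sum_{j\in S}\varepsilon_j^2+2\sigma^2\big(6\psi(z)+\Delta\big)+12\sigma^2\big(\psi(1_S)-\psi(z)\big).
\]
The terms in $\psi(z)$ cancel. We conclude by taking expectations and using
$|S|\le\psi(1_S)\le\varphi(S)$. \qed

\subsection{Proof of Proposition~\ref{prop:flow}}

Choose one path through each arc, and let $x^\circ$ be the average of these $m$
paths. It has value one and entries at least $1/m$. Let $\mathcal P$ be the
polytope of the flows $x^\circ+x'$, where $x'$ is a flow of value $k$. Its
vertices are obtained by sending $k$ units along one path. By
\eqref{eq:gradient}, the gradient of $\Phi$ is Lipschitz on $\mathcal P$ with a
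constant polynomial in $m$. The diameter of $\mathcal P$ is also polynomial in
$m$.

Consider a concave function whose gradient is $\beta$-Lipschitz on a polytope of
diameter $D$. Within $O(\beta D^2/\epsilon)$ iterations, the Frank--Wolfe method
finds a point $x$ from which the linearization of the function can increase by at
most $\epsilon$ \citep[Theorem~2]{jaggi}. Here an iteration is a longest path
computation in a DAG, and gradients are only needed to inverse polynomial
precision. By \eqref{eq:gradient}, the gradient sums to $\cl_x(g)$ along a path
$g$. With $\epsilon=1$, we obtain for all $g$
\[
k\cl_x(g)\le\nabla\Phi(x)^\top(x-x^\circ)+1\le\nabla\Phi(x)^\top x+1\le\Phi(x)+1,
\]
where the last step uses concavity and $\Phi(0)=0$. Finally,
$\Phi(x)\le\Phi_{k+1}\le2\Phi_k$ and $\Phi_k\ge1$. \qed

\section{Proof of the Lower Bound}\label{app:lower}

We write $I(\cdot\,;\cdot)$ for mutual information. If $\xib$ is a standard
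Gaussian vector independent of a random vector $A$, then
\begin{equation}\label{eq:channel}
I(A;A+\xib)\le\tfrac12\E\|A-\E A\|^2
\end{equation}
\citep[see][]{cover}. As in \citet{guo}, we bound an estimation error by the growth
of mutual information with the signal-to-noise ratio.

\subsection{Information Carried by Random Paths}

\begin{lemma}[A Noisy Binomial]\label{lem:binomial}
Let $F$ be binomial with parameters $N$ and $q\le1/2$, with mean $\mu=Nq>0$. Let
$\xi$ be an independent standard Gaussian. If $\nu\ge40h(\mu)/\mu$, then
$I(F;\sqrt\nu F+\xi)\ge h(\mu)/16$.
\end{lemma}

\begin{proof}
Suppose that $\mu\le1$. Then
$\mu/2\le1-\exp(-\mu)\le\mathbb P(F\ge1)\le1-4^{-\mu}\le3/4$. Thresholding the
observation at $\sqrt\nu/2$ decides whether $F\ge1$ with error probability at most
$\exp(-\nu/8)\le\mu^5\exp(-5)\le\mu/64$. Let $H_2$ be the binary entropy, which
satisfies $u\log(1/u)\le H_2(u)\le h(u)$. By Fano's inequality, the information is
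at least
\[
H_2(\mu/4)-H_2(\mu/64)\ge\frac\mu4\log\frac4\mu-\frac\mu{64}\Big(1+\log\frac{64}\mu\Big)\ge\frac{h(\mu)}5 .
\]

Suppose that $\mu>1$. The variance $v$ of $F$ is at least $\mu/2$. Let
$U=(F-\mu)/\sqrt v$, so that $\E U^4\le3+1/v\le5$. The observation is equivalent
to $Y=U+\xi/\sqrt{\nu v}$, where $\nu v\ge1$. Let $P$ be the joint law of $(U,Y)$,
and let $Q$ be the product of its marginals. Under $P$, the variable $UY$ has mean
one and second moment at most $6$. Under $Q$, it has mean zero and second moment
at most $2$. By Cauchy--Schwarz,
\[
1=\Big(\int UY\,(dP-dQ)\Big)^2\le2(6+2)\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le16\,\mathrm{KL}(P\|Q).
\]
The divergence is the mutual information, and $h(\mu)=1$.
\end{proof}

Let $x$ be a positive flow of integer value $k$. Draw $k$ independent paths
$g_1,\ldots,g_k$ from the random walk with transition probabilities $x_e/x_u$. Let
$F_e$ count those that use $e$. It is binomial with mean $x_e$, so its variance is
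at most $x_e$. For $\nu$ in $\R_+^E$, let $\mathcal I(\nu)=I(F;Y)$, where
$Y_e=\sqrt{\nu_e}F_e+\xi_e$. By data processing, $\mathcal I$ is nondecreasing in
each coordinate. By \eqref{eq:channel},
\begin{equation}\label{eq:infoupper}
\mathcal I(\nu)\le\tfrac12\sum_e\nu_ex_e .
\end{equation}
The next lemma finds weights for which this bound is tight up to a constant, and
for which the information is at least of the order of $\Phi(x)-1$.

\begin{lemma}[Balanced Weights]\label{lem:info}
There are $\Psi\ge\Phi(x)-1$ and $\nu^\circ$ in $\R_+^E$ such that
\[
\mathcal I(\nu^\circ)\ge\Psi/256,\qquad\sum_e\nu^\circ_ex_e\le40\Psi,\qquad
\nu^\circ_e\le40\big(1+\max\{0,\log(2/x_e)\}\big).
\]
\end{lemma}

\begin{proof}
Order the arcs by a topological order of their tails, and by increasing $x_e$
among the arcs with the same tail. Let $r_e$ and $N_e$ be the sums of $x$ and of
$F$ over $e$ and the later arcs with the same tail. The variable $N_e$ is binomial
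with mean $r_e$, and by conservation it is a function of the earlier counts
$F_{<e}$. Generating the $k$ walks together in this order shows that, given
$F_{<e}$, the count $F_e$ is binomial with parameters $N_e$ and $q_e=x_e/r_e$.

Let $E'$ be the set of arcs that are not the last to leave their tail. Then
$q_e\le1/2$ on $E'$. For $e$ in $E'$, set
\[
n_e=\max(1,r_e/2),\qquad\mu_e=n_eq_e,\qquad b_e=\min(r_e,1)\,h(\mu_e),\qquad\nu^\circ_e=40h(\mu_e)/\mu_e .
\]
Set $\nu^\circ_e=0$ for the other arcs, and $\Psi=2\sum_{e\in E'}b_e$. The third
claim follows from $\mu_e\ge x_e/2$. The second follows from
$\nu_e^\circ x_e=40h(\mu_e)r_e/n_e\le80b_e$.

Since $h(k)=1$, telescoping at each vertex in \eqref{eq:forward} gives
\[
\Phi(x)=1+\sum_{e\in E'}\big[h(x_e)+h(r_e-x_e)-h(r_e)\big].
\]
If $r_e\ge1$, the bracket is at most $h(x_e)\le2h(\mu_e)=2b_e$. If $r_e<1$, it
equals $r_eH_2(q_e)\le r_eh(q_e)=b_e$. Hence $\Psi\ge\Phi(x)-1$.

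Let $H$ denote differential entropy. Conditioning reduces entropy, and $Y_e$ is
independent of $Y_{<e}$ given $F_{<e}$. Therefore
\[
\mathcal I(\nu^\circ)=\sum_e\big[H(Y_e\mid Y_{<e})-H(\xi_e)\big]
\ge\sum_e\big[H(Y_e\mid F_{<e})-H(\xi_e)\big]=\sum_eI(F_e;Y_e\mid F_{<e}).
\]
Let $e\in E'$. By the Paley--Zygmund inequality, $N_e>r_e/2$ with probability at
least $r_e/(4r_e+4)\ge\min(r_e,1)/8$. On this event, $N_e\ge n_e$, so
$N_eq_e\ge\mu_e$. As $h(u)/u$ is decreasing, Lemma~\ref{lem:binomial} applies and
gives information at least $h(\mu_e)/16$. Thus
$I(F_e;Y_e\mid F_{<e})\ge b_e/128$, which proves the first claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume that $k\le k_0\le m$, since $\MM_k$ grows with $k$ and $\Phi_k$ is
constant beyond $k_0$. Let $x$ be the average of a flow attaining $\Phi_k$ and of
$kx^\circ$, where $x^\circ$ is the flow from the proof of
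Proposition~\ref{prop:flow}. Then $\Phi(x)\ge\Phi_k/2$ and $x_e\ge1/(2m)$. We
apply Lemma~\ref{lem:info} to $x$.

If $\Psi<1$, then $\Phi_k\le4$. The set $\MM_k$ contains a half-line, on which the
minimax risk is $\sigma^2$, and both claims follow. From now on $\Psi\ge1$, so
that $\Psi\ge\Phi(x)/2\ge\Phi_k/4$.

Let $\bar\w=\sum_i\one_{g_i}$. For $\gamma_0>0$, consider the prior
$\w^\star=\sigma\sqrt{\gamma_0}\,\bar\w$, which is supported on $\MM_k$. The sums
of the observations over each arc are sufficient statistics, so
$I(\bar\w;\y)=\mathcal I(\gamma_0\ell)$. Let $\y'=\sqrt\gamma\,\bar\w+\xib'$ be a
second observation with independent standard Gaussian noise. Applying
\eqref{eq:channel} conditionally on $\y$, we obtain for any estimator $\hw(\y)$
\[
\mathcal I(\gamma\ell)\le I(\bar\w;\y)+I(\bar\w;\y'\mid\y)
\le I(\bar\w;\y)+\frac{\gamma}{2\sigma^2\gamma_0}\E\|\hw-\w^\star\|^2 .
\]
Therefore
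\begin{equation}\label{eq:risk}
R_k(\ell)\ge2\sigma^2\frac{\gamma_0}{\gamma}\big[\mathcal I(\gamma\ell)-I(\bar\w;\y)\big].
\end{equation}

\noindent\textbf{Part (i).}
Take $\ell_e=1+\lfloor km\nu_e^\circ\rfloor$ and $\gamma=1/(km)$. Then
$\gamma\ell\ge\nu^\circ$, so $\mathcal I(\gamma\ell)\ge\Psi/256$. Since
$x_e\le k$, we also have $\gamma\sum_e\ell_ex_e\le1+40\Psi\le41\Psi$. With
$\gamma_0=\gamma/(41\cdot256)$, inequality \eqref{eq:infoupper} gives
$I(\bar\w;\y)\le\Psi/512$. Then \eqref{eq:risk} yields
$R_k(\ell)\ge c\,\sigma^2\Psi$.

\medskip\noindent\textbf{Part (ii).}
Here $k\le m\le p$. For $\gamma\ge40(1+\log(4m))$, we have
$\gamma\ell\ge\nu^\circ$ and $\mathcal I(\gamma\ell)\ge\Psi/256$. For
$\gamma=1/(256pk)$, inequality \eqref{eq:infoupper} gives
$\mathcal I(\gamma\ell)\le\Psi/512$. These two values are separated by at most
$C\log(2p)$ doublings. Hence some $\gamma_0$ satisfies
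$\mathcal I(2\gamma_0\ell)-\mathcal I(\gamma_0\ell)\ge c\Psi/\log(2p)$. We
conclude with \eqref{eq:risk} for $\gamma=2\gamma_0$. \qed

\section{Proofs for the Applications}\label{app:appl}

\subsection{Proof of Proposition~\ref{prop:lasso}}

By scaling, let $\sigma=1$. Take the internal vertices $0,\ldots,b^2$, with all
arcs $(i,i+1)$, $(s,i)$ and $(i,t)$. Then $p=3b^2+2$ and $M\le p^2$. For $i\le j$,
let $g_{i,j}$ be the path $(s,i,\ldots,j,t)$. Let $R$ be the supremum in the
statement. The estimator $\hw=\hw_\cc$ is the projection of $\y-\cc$ onto the cone
of flows.

First take $\w^\star=\theta\one_g$. Both $\|\hw-\w^\star\|$ and $\|\y-\cc-\hw\|$
are at most $\|\xib-\cc\|$, and $(\y-\cc-\hw)^\top\hw=0$. Hence
$\theta\,|(\y-\cc-\hw)^\top\one_g|\le\|\xib-\cc\|^2$. As $\theta\to\infty$, it
follows that $\E(\w^\star-\hw)^\top\one_g\to\cc^\top\one_g$. By Cauchy--Schwarz,
$\cc^\top\one_g\le\sqrt R\,\|\one_g\|$ for every path $g$.

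The paths $g_r=g_{(r-1)b,rb}$, for $r=1,\ldots,b$, share no arc and have $b+2$
arcs each. They satisfy
\[
\sum_{r=1}^b\one_{g_r}=\one_{g_{0,b^2}}+\sum_{r=1}^{b-1}\one_{g_{rb,rb}} .
\]
So their total cost is at most
$\sqrt R\,\big(\sqrt{b^2+2}+(b-1)\sqrt2\big)\le3b\sqrt R$.

Now take $\w^\star=0$, and let $\mathbf v$ be the sum of the $\one_{g_r}$ for
which $\xib^\top\one_{g_r}>0$. It is a flow with $\|\mathbf v\|\le2b$ and
$\cc^\top\mathbf v\le3b\sqrt R$. The projection satisfies
$(\xib-\cc-\hw)^\top\mathbf v\le0$. Taking expectations,
\[
2b\sqrt R\ge\E\,\hw^\top\mathbf v\ge b\sqrt{b/(2\pi)}-3b\sqrt R .
\]
Thus $R\ge b/(50\pi)$. \qed

\subsection{Proof of Theorem~\ref{thm:design}}

Assume that $k\le k_0$, and apply Proposition~\ref{prop:basis} to $x^k$. We work
in the coordinates $(\q_j)_{j\in J}$, in which the design is still standard
Gaussian. The vector $\w^\star$ is supported on a set $S$ with
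$\psi(1_S)\le\Lambda$, where $\Lambda=C(Z+k\max_g\cl_{x^k}(g))$ is computable and
at most $C\Phi_k$. Define
\[
\ZZ=\{z\in[0,1]^J:\psi(z)\le\Lambda\},\qquad
\KK=\operatorname{conv}\{\sqrt z\circ b:\ z\in\ZZ,\ \|b\|\le1\},
\]
where $\circ$ is the entrywise product. The set $\KK$ is symmetric, lies in the
unit ball, and contains the unit vectors supported on $S$. Its support function is
$|u|_\ZZ=\max_{z\in\ZZ}(\sum_jz_ju_j^2)^{1/2}$. By \eqref{eq:noise}, a standard
Gaussian vector $\zeta$ satisfies
$\E|\zeta|_\ZZ^2\le6\Lambda+\frac32K\le C\Phi_k$.

Let $\mathcal D(u)=z\circ u$, where $z$ maximizes $\sum_jz_ju_j^2$ over $\ZZ$.
This is a linear program. If $u=\w^\star+\varepsilon$, comparing $z$ with $1_S$
gives
\[
\sum_{j\in S}(1-z_j)u_j^2\le\sum_{j\notin S}z_j\varepsilon_j^2\le|\varepsilon|_\ZZ^2 .
\]
We have
$\mathcal D(u)-\w^\star=(z\circ\varepsilon)_{S^c}+\varepsilon_S-((1-z)\circ u)_S$,
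and each of these three terms lies in $|\varepsilon|_\ZZ\,\KK$. Hence
\begin{equation}\label{eq:step}
\mathcal D(\w^\star+\varepsilon)-\w^\star\in3|\varepsilon|_\ZZ\,\KK .
\end{equation}

Set $\w^0=0$ and $\w^{i+1}=\mathcal D(\w^i+\X^\top(\y-\X\w^i)/n)$. At step $i$,
\[
\varepsilon=(I-\X^\top\X/n)(\w^i-\w^\star)+\sigma\X^\top\xib/n .
\]
The matrix deviation inequality \citep{liaw} states that, for a symmetric subset
$\KK$ of the unit ball and with probability at least $1-\exp(-\tau)$,
\[
\sup_{a\in\KK}\big|\|\X a\|-\sqrt n\|a\|\big|\le C\Big(\E\sup_{a\in\KK}a^\top\zeta+\sqrt\tau\Big).
\]
Since $(a\pm b)/2\in\KK$ for $a,b$ in $\KK$, polarization then gives
$|a^\top(I-\X^\top\X/n)b|\le1/6$ when $n\ge C(\Phi_k+\tau)$. Given $\xib$, the
vector $\X^\top\xib$ has the law of $\|\xib\|\zeta$. Gaussian concentration for
$\|\xib\|$ and $|\zeta|_\ZZ$ gives
$|\X^\top\xib|_\ZZ\le C\sqrt{n(\Phi_k+\tau)}$ with probability at least
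$1-2\exp(-\tau)$. On these events, \eqref{eq:step} shows by induction that
$\w^i-\w^\star\in\rho_i\KK$, where
\[
\rho_0=\|\w^\star\|,\qquad\rho_{i+1}=\rho_i/2+C\sigma\sqrt{(\Phi_k+\tau)/n}.
\]
This proves the upper bound.

For the lower bound, repeat the proof of Theorem~\ref{thm:lower}(i) with the data
$(\X,\y)$ and the prior $\w^\star=\sigma\sqrt{\gamma_0/n}\,\bar\w$. Applying
\eqref{eq:channel} given $\X$ yields
$I(\bar\w;\X,\y)\le\frac{\gamma_0}2\sum_e\ell_ex_e$, as before, and
\eqref{eq:risk} holds with $\sigma^2/n$ in place of $\sigma^2$. If $\Psi<1$, we
use instead that the minimax risk on a half-line is at least $\sigma^2/n$. \qed

\subsection{Proof of Corollary~\ref{cor:support}}

The model contains a subspace of dimension $D_k$, so its minimax risk is at least
$\sigma^2D_k$. For the lengths $\ell$ of Theorem~\ref{thm:lower}(i), estimating
the vector induced by a flow $f$ is equivalent, by sufficiency, to estimating
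$(\sqrt{\ell_e}f_e)_{e\in E}$ from one observation per arc. The latter vector is
supported on $k$ paths when $f$ is. This gives the lower bound
$c\,\sigma^2\Phi_k$.

For the upper bound, let $G'$ be obtained by adding to each arc a parallel arc of
length zero. A vector $\w$ supported on $k$ paths of $G$ is induced by the signed
flow equal to $w_e$ on $e$ and to $-w_e$ on its twin. It thus belongs to
$\WW_{2k}$ for $G'$. Let $x'$ be a flow of value $2k$ on $G'$, and let $x$ be the
flow on $G$ obtained by merging twins. By concavity of $h$,
\[
\Phi(x')\le\Phi(x)+\sum_e\big[2h(x_e/2)-h(x_e)\big]\le2\Phi_k+\sum_e\min(x_e,1).
\]
If we draw $2k$ independent walks from $x$, they cover an arc $e$ with probability
at least $1-\exp(-x_e)\ge\min(x_e,1)/2$. So the last sum is at most
$2D_{2k}\le4D_k$, and Theorem~\ref{thm:upper} for $G'$ concludes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:cycles}}

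Add an arc of length zero from every vertex other than $t$ to $t$. Modify the walk
so that it takes this arc with probability $1/(2m)$ and otherwise follows $\pi$.
The expected number of steps is at most $2m$. Let $x_e$ be the expected number of
traversals of $e$, divided by $4m$; it is found by solving a linear system. Then
$x$ is a positive flow with $\sum_ex_e\le1/2$. So the assumption of
Section~\ref{subsec:threads} holds, and $Z\le1/2$. A simple path $g$ of the
original graph has at most $m$ arcs, so
\[
\cl_x(g)\le\log(4m)+\cl_\pi(g)-m\log\Big(1-\frac1{2m}\Big)\le\cl_\pi(g)+\log(4m)+1 .
\]
The claim follows from \eqref{eq:general}. \qed

\end{document}
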